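\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rlab}{\mathcal{R}^{\mathrm{lab}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\maj}{\mathrm{maj}}
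\newcommand{\CROWD}{\textsc{Crowd}}
\newcommand{\PIVOT}{\textsc{Pivot}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\ev}{ev}

\title{\bfseries Asking a Self-Interested Crowd:\\[2pt]
The Median Law for Truthful Federated Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When federated clients are independent distortions of one true objective, the best
aggregation weights are inverse to their bias energies, and \citet{kuruzov2026} showed
how to learn them from the clients' disagreement. This presupposes that a client will
reveal a disagreement for which it is then discounted. We determine what is attainable
when each client reports so as to minimise its own risk. For quadratic risks and
independent symmetric tilts, the minimax risk over all randomised mechanisms that are
truthful in expectation is exactly the second moment of a one-dimensional median, for
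every crowd size and every dimension. It is attained by \PIVOT, a random weighting
computed from the Gram matrix of the disagreement. The lower bound comes from a
classification: in any dimension, every isometry-equivariant truthful mechanism has the
same expected costs, up to an additive constant, as a vote held along a random
direction. In a large Gaussian crowd the harmonic mean of the energies is thereby
replaced by $\pi/2$ times their power mean of order $-1/2$, which can be larger by any
factor. Payments remove the $\pi/2$ in high dimension and cannot improve the power mean.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A federated server minimises a weighted sum $F_w=\sum_{i=1}^nw_if_i$ of client risks, so
the weights decide whom the shared model serves. \citet{kuruzov2026} choose them by a
statistical criterion. In their model each $f_i$ is one true objective $f_0$ plus an
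independent centred distortion with gradient $\beta_i\in\R^d$, and the loss on the truth
is governed by $\norm{\sum_iw_i\beta_i}^2$. With bias energies
$\zeta_i^2=\E\norm{\beta_i}^2$, the best fixed weights attain
$\Psi_0=(\sum_i\zeta_i^{-2})^{-1}$, which they call a harmonic law of crowds. Their
algorithm \CROWD{} estimates each energy from the client's disagreement with the others,
and approaches $\Psi_0$ on a Gaussian crowd as the dimension grows.

This asks the clients to act against their interest. A hospital with a miscalibrated
scanner will run the shared model on that scanner, so it cares about $f_i$. If it reports
its disagreement in full, it loses its weight. If it reports a small disagreement in the
same direction, it gains weight and pulls the model its way, and the broadcast iterates
show it where the consensus lies. \emph{How much of the harmonic law is left when every
client must prefer to tell the truth?}

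We answer this on the quadratic class for which the harmonic law was shown to be sharp.
Let $\Risk(X)$ be the mean squared error of a mechanism $X$, in the worst case over the
position of the truth and over which client has which energy. For a Gaussian crowd, and
for all $n$, $d$ and $\zeta_1,\dots,\zeta_n$,
\begin{equation}
\label{eq:intro}
\min_{X\ \mathrm{truthful}}\Risk(X)=\E\big[\med(\xi_1,\dots,\xi_n)^2\big],
\qquad \xi_i\sim\N(0,\zeta_i^2)\ \text{independent}.
\end{equation}
The minimum ranges over all randomised mechanisms, with no continuity, symmetry or
weighting structure imposed. The right side does not involve $d$. An honest crowd becomes
easier to weight as $d$ grows, because the coordinates of a report are repeated
measurements of its energy. A truthful mechanism gains nothing from those repetitions.

\paragraph{Contributions.} Write $\Upsilon=n(\sum_i\zeta_i^{-1})^{-2}$. It is classical
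that medians are truthful, and that the median of a large Gaussian crowd has variance
about $\frac\pi2\Upsilon$. Our subject is what all the other truthful mechanisms can do.

\begin{enumerate}[label=(\arabic*),itemsep=1pt,topsep=2pt,leftmargin=6mm]
\item \emph{A classification of randomised truthful mechanisms}
(Section~\ref{sec:class}). In every dimension the equivariant ones form, as far as
expected costs go, a finite-dimensional family indexed by binary voting rules. This
reduces the minimax problem for an arbitrary crowd to a linear programme.
\item \emph{The exact minimax risk, attained by weights} (Sections~\ref{sec:alg},
\ref{sec:lower} and~\ref{sec:large}). We prove~\eqref{eq:intro} and its extension to all
independent symmetric crowds, and give an exactly truthful weighting rule that attains
it without knowing the energies.
\item \emph{A floor that payments do not move} (Section~\ref{sec:pay}). For independently
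drawn energies the population value of $\Upsilon$ is a lower bound even with arbitrary
payments and Bayesian truthfulness. It is attained asymptotically, with the same constant.
\end{enumerate}

Earlier work is discussed in Section~\ref{sec:related}. The model is set up in
Section~\ref{sec:setup}, the weights are built in Section~\ref{sec:alg}, and the theorems
are stated in Section~\ref{sec:theory} and evaluated on examples in
Section~\ref{sec:examples}. The proofs are in the appendix.

\section{Related work}
\label{sec:related}

\paragraph{Unknown variances with honest sources.} Estimating a common mean from one
Gaussian vector per source was studied by \citet{chierichetti2014}. \citet{compton2024}
showed that two dimensions suffice to reach the known-variance rate, up to logarithms and
the loss of the best source, and \citet{han2026} give an empirical Bayes treatment in one
dimension. The median of unequally distributed observations is well understood
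\citep{sen1968,devroye2023}, and in this literature it is a baseline to be beaten. Neither
these works nor \citet{kuruzov2026} consider incentives.

\paragraph{Deterministic strategyproof aggregation.} Generalised medians characterise
strategyproofness on the line \citep{moulin1980}. Under further axioms their
coordinate-wise versions do so for separable quadratic preferences \citep{border1983} and
in the Euclidean plane \citep{kim1984,peters1992}. For $d,n\ge3$ no deterministic
anonymous strategyproof rule stays in the convex hull of the reports \citep{peters1992}.
\citet{gershkov2019} study the choice of axes for coordinate-wise voting under quadratic
loss. Among deterministic anonymous mechanisms the coordinate-wise median has the best
worst-case approximation ratio, by \citet{goel2023} in the plane and by \citet{jia2026} in
all dimensions. The closest statistical work is \citet{caragiannis2016}, on deterministic
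truthful estimators from identically distributed scalar samples. They show that the median
can be dominated for symmetric laws. This is compatible with~\eqref{eq:intro}, which
excludes a gain that is uniform over the centre.

\paragraph{Randomised mechanisms.} \citet{barak2026} and \citet{chan2026} analyse the
coordinate-wise median in a randomly rotated basis. \citet{tang2020} characterise
randomised translation-invariant mechanisms under group strategyproofness. In these works
an agent's cost is the distance, whereas a client's excess risk is its square. For squared
costs, variance can stand in for money, as is familiar from delegation to a single agent
\citep{kovac2009}. We know of no earlier classification or exact statistical lower bound
for randomised, individually truthful mechanisms with squared costs in $\R^d$.

\paragraph{Medians as weighted averages.} The projection median of \citet{durocher2009}
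averages scalar medians over directions, and \citet{durocher2017} express it as a weighted
mean of the data. It is the expected output of \PIVOT; what we add is a randomisation of
the weights that makes it truthful. The geometric median is also a weighted mean. It is
manipulable, although the gain is controlled in large populations \citep{elmhamdi2023}.

\paragraph{Tools.} The link between truthfulness and convexity is due to
\citet{rochet1987}. Differentiating the incentive conditions of two agents against each
other is a known source of rigidity for smooth probabilistic rules \citep{barbera1998};
medians are not smooth, so we work with distributions and Hermite coefficients. We also
use Hunt--Stein averaging \citep{lehmann2005}, the Ornstein--Uhlenbeck variance formula
\citep{chatterjee2014}, the log-odds vote of \citet{nitzan1982}, and the score identity
behind the van Trees inequality \citep{gill1995}. The loss of efficiency caused by a
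monotone influence function, which drives Section~\ref{sec:pay}, also arises in convex
$M$-estimation \citep{feng2024}.

\section{Problem statement}
\label{sec:setup}

A profile is a tuple $y=(y_1,\dots,y_n)$ of points of $\R^d$, and $Y$ is the $n\times d$
matrix with these rows. Isometries act on profiles point by point. Throughout,
$g\sim\N(0,I_d)$ is independent of everything else.

\begin{assumption}[Truth and clients]
\label{as:truth}
$f_0(x)=\frac12\norm{x-\theta}^2$ with $\theta\in\R^d$ unknown, and
$f_i=f_0+\inner{\beta_i}{\cdot}$. Client $i$ knows its own optimum $y_i=\theta+z_i$, where
$z_i:=-\beta_i$.
\end{assumption}

We drop the factor $\frac12$, so the model $x$ costs $\norm{x-y_i}^2$ to client $i$ and
$\norm{x-\theta}^2$ on the truth. The minimiser of $F_w$ is $\sum_iw_iy_i$, and its cost on
the truth is $\norm{\sum_iw_i\beta_i}^2$. A known common Hessian $A\succ0$ is handled by
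the substitution $x\mapsto A^{1/2}x$.

\begin{assumption}[Crowd]
\label{as:crowd}
The $z_i$ are independent, $z_i$ and $-z_i$ have the same law, and
$\zeta_i^2:=\E\norm{z_i}^2\in(0,\infty)$. The crowd is \emph{Gaussian} if
$z_i\sim\N(0,\zeta_i^2I_d/d)$.
\end{assumption}

A \emph{mechanism} is a Markov kernel that assigns to each reported profile a random model
$X(y)\in\R^d$ with finite \emph{moments} $m(y):=\E X(y)$ and $p(y):=\E\norm{X(y)}^2$. It is
\emph{truthful} if
\begin{equation}
\label{eq:ic}
\E\norm{X(y)-y_i}^2\le\E\norm{X(y_i',y_{-i})-y_i}^2\qquad\text{for all }y,\ i,\ y_i'.
\end{equation}
It is \emph{equivariant} if $X(Oy+v)$ has the law of $OX(y)+v$ for all $O\in O(d)$ and
$v\in\R^d$.

Interactive protocols are included. Suppose each client follows a strategy that depends on
its own risk and is a best response to the others' strategies, whatever their risks are.
Then the map from profiles to outputs satisfies~\eqref{eq:ic}, because a client can always
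play the strategy of another type.

The mechanism may depend on the law of $z=(z_1,\dots,z_n)$. It is judged by
\[
\Risk(X):=\sup_{\theta,\,O,\,\sigma}\ \E\big\|X(\theta+Oz_{\sigma(1)},\dots,\theta+Oz_{\sigma(n)})-\theta\big\|^2,
\]
over centres, orthogonal matrices and permutations. For a Gaussian crowd $O$ has no
effect. The \emph{labelled} risk $\Rlab(X)$ is the same supremum with $\sigma$ the
identity. It describes a server that is told which client has which energy.

Truthfulness constrains a mechanism only through its moments. Write $\partial_{ia}$ for the
derivative in coordinate $a$ of $y_i$, and put $W_i(y):=\inner{m(y)}{y_i}-\frac12p(y)$.

\begin{lemma}[Envelope identities]
\label{lem:env}
A mechanism is truthful if and only if, for all $i$ and $y_{-i}$, the function
$y_i\mapsto W_i(y)$ is convex and has $m(y)$ as a subgradient at every point. In that case,
for all $y,y',\theta$,
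\begin{equation}
\label{eq:growth}
\big(\E\norm{X(y)-\theta}^2\big)^{1/2}\le\big(\E\norm{X(y')-\theta}^2\big)^{1/2}+2\sum_i\norm{y_i-\theta},
\end{equation}
and, as distributions on $\R^{nd}$,
\begin{equation}
\label{eq:env}
\partial_{ia}m_b=\partial_{ib}m_a,\qquad \partial_{ia}p=2\sum_by_{ib}\,\partial_{ia}m_b .
\end{equation}
\end{lemma}

\subsection{The benchmarks: three power means}

The power means of $\zeta_1^2,\dots,\zeta_n^2$ of orders $-1$, $-\frac12$ and $1$, divided
by $n$, are
\[
\Psi_0=\frac1{\sum_i\zeta_i^{-2}}\ \le\ \Upsilon=\frac n{(\sum_i\zeta_i^{-1})^2}\ \le\ \frac1{n^2}\sum_i\zeta_i^2 .
\]
They are the risks of fixed weights proportional to $\zeta_i^{-2}$, $\zeta_i^{-1}$ and $1$.
A client moves the model towards itself by about $w_i\zeta_i$. Under the first weighting
this pull shrinks as the disagreement grows, so understatement pays. The second is the
steepest discount under which the pull does not shrink. This suggests $\Upsilon$ as the
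truthful benchmark, and Section~\ref{sec:theory} proves it.

\section{Algorithm design}
\label{sec:alg}

One round of exact gradients at any point $x^0$ gives the reports $y_i=x^0-\nabla f_i(x^0)$
and the disagreement Gram matrix $G_{ij}=\inner{y_i-\bar y}{y_j-\bar y}$, where
$\bar y=\frac1n\sum_jy_j$. Weights that depend only on $G$ define an equivariant mechanism.
Such weights have to be random to be of any use.

\begin{proposition}[Deterministic rules are dictatorial]
\label{prop:det}
If $d\ge2$, every deterministic, truthful, equivariant mechanism is $X(y)=y_i$ for a fixed
client $i$.
\end{proposition}

In particular \CROWD{} with exact gradients is manipulable. The proposition is in the
spirit of \citet{peters1992}; we derive it from Theorem~\ref{thm:class}.

\paragraph{Votes along a random direction.} A \emph{voting rule} is a non-decreasing
function $\nu:2^{[n]}\to[0,1]$ with $\nu(\emptyset)=0$ and $\nu(S)+\nu(S^c)=1$. One reads
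$\nu(S)$ as the probability that the coalition $S$ prevails over the rest. For $s\in\R^n$ and
$U$ uniform on $(0,1]$, its generalised median is the random number
\[
\med_\nu(s):=\max_{S:\,\nu(S)\ge U}\ \min_{i\in S}s_i .
\]
The majority rule $\maj$ equals $1$, $\frac12$ or $0$ according as $|S|$ is above, at or
below $n/2$. We write $\med$ for $\med_{\maj}$. It is the usual median, with a fair coin
choosing between the two middle values when $n$ is even. Given a Haar-random orthonormal
basis $o_1,\dots,o_d$, put
\[
X_\nu(y):=\sum_a\med_\nu(Yo_a)\,o_a,\qquad
C_\nu(y;x):=\E\big(\med_\nu(Yg)-\inner gx\big)^2 .
\]
Let $\ee$ be the first coordinate vector of $\R^d$, and let $y^S$ be the profile with
$y_i=\ee$ for $i\in S$ and $y_i=0$ otherwise.

\begin{lemma}[Random-direction votes]
\label{lem:vote}
For every voting rule $\nu$:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\PP(\med_\nu(s)>t)=\nu(\{i:s_i>t\})$, and $\med_\nu(-s)$ has the law of
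$-\med_\nu(s)$;
\item $X_\nu$ is truthful and equivariant, and $\E\norm{X_\nu(y)-x}^2=C_\nu(y;x)$;
\item its moments $m_\nu(y)=\E[g\med_\nu(Yg)]$ and $p_\nu(y)=\E[\med_\nu(Yg)^2]$ are
continuous, and $m_\nu(y^S)=\nu(S)\ee$.
\end{enumerate}
\end{lemma}

\paragraph{From votes to weights.} The output of $X_{\maj}$ need not minimise any $F_w$:
the coordinate-wise median of three basis vectors is the origin, outside their affine
hull. Its mean is a weighted average, in which a client's weight is its probability of
holding the median along a random direction. That mean is manipulable, because it lacks
the variance that deters exaggeration. Algorithm~\ref{alg:pivot} restores exactly this
variance inside the simplex, by revealing a uniformly distributed fraction of the random
direction and averaging over the rest.

\begin{algorithm}[ht]
\caption{\PIVOT}
\label{alg:pivot}
\begin{algorithmic}[1]
\Require reports $y_1,\dots,y_n$
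\State if $n$ is even, give a uniformly random client weight zero and set it aside
\State form the disagreement Gram matrix $G$ of the remaining clients
\State draw $t$ uniformly from $[0,1]$ and, independently, $s\sim\N(0,G)$
\State $w_i\gets\PP_{s'\sim\N(0,G)}\big(\text{entry $i$ is the median of }\sqrt t\,s+\sqrt{1-t}\,s'\big)$
\Comment{ties broken uniformly}
\State \Return $X=\sum_iw_iy_i$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Truthful weights]
\label{prop:pivot}
The output of \PIVOT{} satisfies $\E\norm{X(y)-x}^2=C_{\maj}(y;x)$ for all $y$ and $x$. In
particular \PIVOT{} is truthful.
\end{proposition}

\begin{remark}[Sampling the weights]
\label{rem:mc}
Replacing the probability in line~4 by a frequency over $N$ draws leaves the conditional
mean of $X$ unchanged. It adds a variance that is non-negative under every report and at
most $\max_j\norm{y_j-y_i}^2/N$ under the honest one. Client $i$ can then gain at most this
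amount by lying.
\end{remark}

\section{Main theoretical results}
\label{sec:theory}

We first show that the votes of Section~\ref{sec:alg} account for all equivariant truthful
mechanisms. We then find the best vote, evaluate it for large crowds, and finally weaken
the incentive constraint.

\subsection{What truthfulness determines}
\label{sec:class}

With one client, any convex $W_1$ is compatible with~\eqref{eq:env}. With several, one
function $p$ has to discipline all of them at once, since they all receive the same model.

\begin{theorem}[Classification]
\label{thm:class}
Let $n,d\ge1$ and let $X$ be truthful and equivariant. There are a unique voting rule $\nu$
and a unique constant $c\ge0$ such that
\[
\E\norm{X(y)-x}^2=\E\big(\med_\nu(Yg)-\inner gx\big)^2+c
\qquad\text{for every profile $y$ and every }x\in\R^d .
\]
Every pair $(\nu,c)$ occurs.
\end{theorem}

Continuity, scale invariance and anonymity are not assumed. By Lemma~\ref{lem:vote}(iii),
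the mean output at every profile is determined by its values at the $2^n$ profiles $y^S$.
The theorem fixes the expected costs and leaves freedom in the law of the output, which is
the freedom that \PIVOT{} uses. Averaging over isometries extends its consequences to
mechanisms with no symmetry.

\begin{theorem}[Reduction to votes]
\label{thm:reduce}
Let $z$ be any random profile with finite second moments, and $Z$ its matrix. Then
\[
\min_{X\ \mathrm{truthful}}\Rlab(X)=\min_\nu\E\big[\med_\nu(Zg)^2\big].
\]
\end{theorem}

Assumption~\ref{as:crowd} is not needed here. By Lemma~\ref{lem:vote}(i) the objective on
the right is affine in $\nu$, and voting rules form a polytope, so the right side is a
finite linear programme.

\subsection{A matching lower bound}
\label{sec:lower}

When the server does not know who is who, the programme is solved by simple majority.

\begin{theorem}[The median law]
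\label{thm:median}
Under Assumptions~\ref{as:truth} and~\ref{as:crowd}, for all $n,d\ge1$,
\[
\min_{X\ \mathrm{truthful}}\Risk(X)=\E\big[\med(\inner g{z_1},\dots,\inner g{z_n})^2\big],
\]
and \PIVOT{} attains the minimum. For a Gaussian crowd the value is that
of~\eqref{eq:intro}.
\end{theorem}

The competitors may know the laws of the tilts up to a permutation and a common orthogonal
map, and may leave the convex hull of the reports. \PIVOT{} does neither. One rule is thus
exactly minimax for every independent symmetric crowd, and restricting the server to
weights costs nothing.

\subsection{Large crowds, and the value of knowing who is who}
\label{sec:large}

\begin{corollary}[The price of truthfulness]
\label{cor:large}
Fix $B\ge1$ and consider Gaussian crowds with all $\zeta_i\in[1/B,B]$. As $n\to\infty$,
uniformly in $d$ and in the energies,
\[
\min_{X\ \mathrm{truthful}}\Risk(X)=\Big(\frac\pi2+o(1)\Big)\Upsilon,\qquad
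\min_{X\ \mathrm{truthful}}\Rlab(X)=\Big(\frac\pi2+o(1)\Big)\Psi_0 .
\]
\end{corollary}

Truthfulness alone therefore costs the factor $\pi/2$. Ignorance of the energies alone
costs nothing in high dimension \citep{kuruzov2026}. Together they cost
$\frac\pi2\Upsilon/\Psi_0$, which is unbounded as $B$ grows: if a fraction $\delta$ of the
clients have $\zeta_i=\delta$ and the rest have $\zeta_i=1$, then
$\Upsilon/\Psi_0\ge1/(4\delta)$.

\subsection{Beyond dominant strategies}
\label{sec:pay}

We now allow payments, ask for truthfulness only on average over the other clients, and
tolerate a small gain from lying. Let the scales $\zeta_i$ be drawn independently from a
known law $P$ on $(0,\infty)$ with $\E\zeta^2+\E\zeta^{-2}<\infty$, let the crowd be
Gaussian given the scales, and put
\[
\Upsilon_P:=\frac1{n\,(\E\zeta^{-1})^2}.
\]
Risks now average over the scales as well. Client $i$ is charged an amount $\pay_i(y)$ of
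either sign. The mechanism is \emph{$\epsilon$-Bayesian truthful} if, for all $\theta$, $i$
and $x,x'\in\R^d$,
\begin{equation}
\label{eq:bic}
\E_\theta\big[\norm{X(x,y_{-i})-x}^2+\pay_i(x,y_{-i})\big]\le
\E_\theta\big[\norm{X(x',y_{-i})-x}^2+\pay_i(x',y_{-i})\big]+\epsilon .
\end{equation}
Here $y_{-i}$ is drawn from the crowd around $\theta$, and all four terms are assumed
integrable. The condition says that a client has little reason to lie even after it has
learnt where the crowd is centred.

\begin{theorem}[What payments buy]
\label{thm:pay}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For all $n,d\ge1$ and $\epsilon\ge0$, every $\epsilon$-Bayesian truthful mechanism
with payments satisfies
\[
\Risk(X)\ \ge\ \Upsilon_P\Big(1-\frac\epsilon{2\Upsilon_P}\Big)_+^2 .
\]
\item Replace the weights of \PIVOT{} by their means $\bar w$, and charge every client the
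variance $p_{\maj}(y)-\norm{m_{\maj}(y)}^2$. Then honesty is a dominant strategy. If $P$ is
supported in some $[1/B,B]$, this mechanism has
$\lim_{n\to\infty}\lim_{d\to\infty}\Risk(X)/\Upsilon_P=1$.
\end{enumerate}
\end{theorem}

By (i), a mechanism with risk $o(\Upsilon_P)$ offers some client a gain of at least
$(2-o(1))\Upsilon_P$ from lying, which exceeds the whole risk of the model.
Table~\ref{tab:summary} collects the values.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Clients & Each client's energy known & Not known\\
\midrule
honest & $\Psi_0$ & $\Psi_0$\ \ ($d\to\infty$)\\
self-interested, with payments & $\Psi_0$ & $\Upsilon_P$\ \ ($d\to\infty$)\\
self-interested, no payments & $\frac\pi2\Psi_0$ & $\frac\pi2\Upsilon$\\
\bottomrule
\end{tabular}
\caption{Optimal risk of a large Gaussian crowd, to first order. The top row is from
\citet{kuruzov2026}. The middle left entry uses the oracle weights with the classical
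payments $\sum_{j\ne i}(w_j/w_i)\norm{X-y_j}^2$ of \citet{groves1973}. The other three
entries are proved here.}
\label{tab:summary}
\end{table}

\section{Numerical examples}
\label{sec:examples}

The numbers below come from closed formulas for Gaussian crowds; nothing is simulated.

\paragraph{One expert among three.} Let $\zeta_2=\zeta_3=1$ and $\zeta_1\to0$. Then
$\Psi_0\to0$, while the value~\eqref{eq:intro} tends to
$\frac12\E\min(\xi_2^2,\xi_3^2)=\frac12-\frac1\pi\approx0.18$. In high dimension the
pairwise distances identify the expert with high probability, and still no truthful
mechanism can follow it.

\paragraph{A moderate spread.} Take $\log\zeta$ uniform on $[\log0.2,\log3]$, the default
law in the experiments of \citet{kuruzov2026}. As $n\to\infty$, $n$ times the risk is
$1.654$ for honest uniform weights and $0.218$ for honest optimal weights. With
self-interested clients it is $0.529$, and $0.337$ with payments in high dimension. Of the
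$7.6$-fold gain over uniform weights, \PIVOT{} keeps a factor $3.1$.

\paragraph{A small elite.} If one per cent of a large crowd has $\zeta_i=0.01$ and the rest
has $\zeta_i=1$, the same four numbers are $0.990$, $0.0099$, $0.397$ and $0.253$.
Truthfulness costs a factor $40$.

\section{Discussion and limitations}

A client's disagreement reveals its reliability, but the client also controls it. Once
this is taken into account, the optimal discount falls from $\zeta_i^{-2}$ to
$\zeta_i^{-1}$, and without payments the exact optimum is a majority vote along a random
direction. To recover the harmonic law a federation needs evidence about reliability that
the clients do not supply, such as an audit of their instruments. By
Corollary~\ref{cor:large}, such evidence restores it up to $\pi/2$.

\paragraph{Limitations.} The lower bounds hold for any class of objectives that contains
the quadratic one, but \PIVOT{} is proved truthful only for quadratics with a known common
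Hessian. Clients minimise expected risk and deviate alone; other attitudes to randomness,
and coalitions, are not covered. The results concern mean squared error and do not bound
quantiles of the error. They do not cover mechanisms that rely on the clients knowing
nothing about the consensus when they report. Exact truthfulness of \PIVOT{} needs exact
probabilities (Remark~\ref{rem:mc}), whereas $X_{\maj}$ is exact and cheap but is not a
weighting rule. With payments we do not determine the optimal constant at fixed $d$.

\appendix
\section{Notation}

Clients are indexed by $i,j$ and coordinates by $a,b$. The standard normal distribution
function and density are $\Phi$ and $\varphi$, and $\gamma$ is the standard normal density on
$\R^{nd}$. Convergence in $\mathcal D'$ means convergence against smooth compactly supported
test functions.

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
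Symbol & Defined in & Meaning\\
\midrule
$\theta,\ y_i,\ z_i,\ \zeta_i^2$ & Sec.~\ref{sec:setup} & true optimum, client optimum, offset, energy\\
$m,\ p,\ W_i$ & Sec.~\ref{sec:setup} & moments of a mechanism, convex potential of client $i$\\
$\Risk,\ \Rlab$ & Sec.~\ref{sec:setup} & worst-case risk without and with labels\\
$\nu,\ \med_\nu,\ X_\nu,\ C_\nu$ & Sec.~\ref{sec:alg} & voting rule, its median, mechanism and cost\\
$m_\nu,\ p_\nu,\ y^S$ & Sec.~\ref{sec:alg} & moments of $X_\nu$, two-point profile\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:env}}

\begin{proof}
\emph{Convexity.} Since $\E\norm{X(y)-x}^2=p(y)-2\inner{m(y)}x+\norm x^2$,
inequality~\eqref{eq:ic} reads
\begin{equation}
\label{eq:sub}
W_i(y_i,y_{-i})\ge W_i(y_i',y_{-i})+\inner{m(y_i',y_{-i})}{y_i-y_i'} .
\end{equation}
This is the subgradient inequality, and a function with a subgradient everywhere is convex.

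\emph{Growth.} In the norm of $L^2$, the triangle inequality and~\eqref{eq:ic} give
\[
\norm{X(y)-\theta}_{L^2}\le\norm{X(y_i',y_{-i})-y_i}_{L^2}+\norm{y_i-\theta}
\le\norm{X(y_i',y_{-i})-\theta}_{L^2}+2\norm{y_i-\theta}.
\]
Replacing the reports one at a time proves~\eqref{eq:growth}. In particular $m$ and $p$ are
locally bounded.

\emph{Derivatives.} A finite convex function is locally Lipschitz, and its gradient equals
any selection of subgradients almost everywhere. By Fubini's theorem $\partial_{ia}W_i=m_a$
as distributions on $\R^{nd}$. Symmetry of second derivatives gives the first identity
in~\eqref{eq:env}. The product rule
$\partial_{ia}W_i=m_a+\sum_by_{ib}\partial_{ia}m_b-\frac12\partial_{ia}p$ gives the second.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Proposition~\ref{prop:det}}

We use Theorem~\ref{thm:class}, whose proof does not depend on this proposition.

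\begin{proof}
Let $y$ consist of $n$ distinct unit vectors, and put $x=X(y)$. Theorem~\ref{thm:class} gives
$C_\nu(y;x)+c=0$. By continuity in the direction, for almost every $U$ we have
$\med_\nu(Yv)=\inner vx$ for all $v\in\R^d$. The left side is always one of the
$\inner v{y_i}$, so the subspaces $(x-y_i)^\perp$ cover $\R^d$, and $x=y_i$ for some $i$. For
$v=y_i$, entry $i$ of $Yv$ is strictly the largest, and $\med_\nu(Yv)$ equals it almost
surely. Lemma~\ref{lem:vote}(i) gives $\nu(\{i\})=1$. Hence $\nu(S)=1$ if $i\in S$ and
$\nu(S)=0$ otherwise, so $X=m_\nu$ returns $y_i$ at every profile.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vote}}

\begin{proof}
\emph{(i)} By monotonicity of $\nu$, $\med_\nu(s)>t$ holds exactly when
$\nu(\{i:s_i>t\})\ge U$. The same is true with $\ge t$ in place of $>t$. Therefore
\[
\PP(\med_\nu(-s)>t)=\nu(\{s_i<-t\})=1-\nu(\{s_i\ge-t\})=\PP(\med_\nu(s)<-t).
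\]

\emph{(ii)} Fix $U$. The function $\med_\nu$ is positively homogeneous, commutes with adding
a constant to all entries, and is $1$-Lipschitz in the maximum norm. As a function of $s_i$
it has the form $\max\{A,\min\{s_i,A'\}\}$, with $A,A'$ possibly infinite and not depending
on $s_i$. It is thus the point nearest to $s_i$ in an interval that client $i$ cannot
influence. Squared distances add over an orthonormal basis, so $X_\nu$ is truthful for every
$U$ and every basis. Equivariance follows from the shift property and the invariance of Haar
measure. Finally
$\E\norm{X_\nu(y)-x}^2=d\,\E(\med_\nu(Yo_1)-\inner{o_1}x)^2=C_\nu(y;x)$, by homogeneity and
$\E\norm g^2=d$.

\emph{(iii)} Expanding $C_\nu$ in $x$ gives the two formulas, and the Lipschitz bound gives
continuity. At $y^S$ the entries of $Yg$ are $g_1$ on $S$ and $0$ elsewhere. By (i) the mean
of $\med_\nu(Yg)$ over $U$ is $g_1\nu(S)$ for $g_1>0$, and $g_1(1-\nu(S^c))=g_1\nu(S)$ for
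$g_1<0$. So $m_\nu(y^S)=\nu(S)\E[g_1g]=\nu(S)\ee$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pivot}}

\begin{proof}
Let $n$ be odd. Realise $s_i=\inner g{y_i-\bar y}$ and $s_i'=\inner{g'}{y_i-\bar y}$, with $g'$
an independent copy of $g$. The shift by $\bar y$ does not change which client holds the
median. The function $F(v):=\med(Yv)-\inner vx$ is Lipschitz and odd. For almost every $v$,
ties occur only between identical reports, and $\nabla F(v)=y_I-x$, where $I$ is a client
holding the median of $Yv$. Hence
\[
X-x=\E\big[\nabla F(\sqrt t\,g+\sqrt{1-t}\,g')\bigm|t,g\big].
\]
Expand $F=\sum_{k\ge1}F_k$ by Hermite degree; the constant term vanishes because $F$ is odd.
The gradient $\nabla F_k$ has Hermite degree $k-1$ and $\E\norm{\nabla F_k(g)}^2=k\,\E F_k(g)^2$.
By Mehler's formula the conditional expectation multiplies it by $t^{(k-1)/2}$. Therefore
\[
\E\norm{X-x}^2=\sum_{k\ge1}\E F_k(g)^2\int_0^1k\,t^{k-1}\,dt=\E F(g)^2=C_{\maj}(y;x).
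\]
For even $n$, deleting a uniformly random entry leaves the lower or the upper middle value as
the median, each with probability $\frac12$, so the identity persists. The expected costs are
those of $X_{\maj}$, which is truthful by Lemma~\ref{lem:vote}.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

Three auxiliary lemmas come first. They count the solutions of the envelope identities,
upgrade weak convergence of truthful mechanisms to pointwise convergence, and combine the two.

\subsection{The solutions of the envelope identities}

Put $D_i:=\partial_{i1}$. Let $\V$ be the vector space of measurable maps $m:\R^{nd}\to\R^d$ of
at most polynomial growth, modulo null sets, that satisfy as distributions
\begin{enumerate}[label=(V\arabic*),itemsep=1pt,topsep=2pt,leftmargin=14mm]
\item $\partial_{ia}m_b=\partial_{ib}m_a$ for all $i,a,b$;
\item $\sum_b(y_{ib}-y_{jb})D_iD_jm_b=0$ for all $i\ne j$;
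\item $\sum_iD_im_1$ is constant;
\item $m(Oy)=Om(y)$ for all $O\in O(d)$.
\end{enumerate}
If $(m,p)$ has polynomial growth, satisfies~\eqref{eq:env}, and $m$ commutes with isometries,
then $m\in\V$. Indeed (V3) is the derivative of $m(y+t\ee)=m(y)+t\ee$. For (V2), the second
identity in~\eqref{eq:env}, used once for each of the two clients, gives
\[
2\sum_by_{ib}D_iD_jm_b=D_iD_jp=2\sum_by_{jb}D_iD_jm_b .
\]
In particular $m_\nu\in\V$ for every voting rule $\nu$. Let $\mathcal S$ be the space of
functions $\nu:2^{[n]}\to\R$ with $\nu(S)+\nu(S^c)=\nu([n])$ for all $S$. Its dimension is
$2^{n-1}$, since the values on the sets containing client $n$ are free and determine the rest.

\begin{lemma}[Dimension count]
\label{lem:dim}
$\V$ is spanned by the maps $m_\nu$, so its elements have continuous versions. For these
versions, $\ev(m):=(m_1(y^S))_{S\subseteq[n]}$ is a linear bijection from $\V$ onto
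$\mathcal S$.
\end{lemma}

Step~1 below reduces the Hermite coefficients of $m$ to scalars. Steps~2 and~3 show that
$2^{n-1}$ of these determine all the others. Step~4 observes that the votes already fill a
space of that dimension.

\begin{proof}
For a tempered distribution $F$ let $[F]$ be its pairing with $\gamma$. Since
$\partial_{ia}\gamma=-y_{ia}\gamma$, we have $[y_{ia}F]=[\partial_{ia}F]$. Let $m\in\V$. The
identities (V1)--(V3) hold as tempered distributions, so they may be differentiated and paired
with $\gamma$. For a multi-index $\alpha\in\mathbb N_0^n$ put $\lambda_\alpha:=[D^\alpha m_1]$,
and let $e_i$ be the unit multi-indices.

\emph{Step 1: one scalar per multi-index.} For clients $i_1,\dots,i_k$, repetitions allowed,
with $\alpha=e_{i_1}+\dots+e_{i_k}$, consider the tensor
\[
T_{a_0a_1\dots a_k}:=[\partial_{i_1a_1}\cdots\partial_{i_ka_k}m_{a_0}] .
\]
By (V1) it is unchanged when $a_0$ is exchanged with any $a_l$. These exchanges generate all
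permutations, so $T$ is symmetric and is determined by the homogeneous polynomial
$v\mapsto T(v,\dots,v)$. By (V4) and the invariance of $\gamma$, this polynomial is
$O(d)$-invariant. It therefore vanishes for even $k$, and equals
$\lambda_\alpha\norm v^{k+1}$ for odd $k$. In the odd case, taking its Laplacian at $v=\ee$
gives
\begin{equation}
\label{eq:trace}
\sum_bT_{bb1\dots1}=\frac{d+k-1}k\,\lambda_\alpha .
\end{equation}
The entries of these tensors are, up to normalisation, all the Hermite coefficients of
$m\in L^2(\gamma)$. So $m=0$ as soon as $\lambda_\alpha=0$ for every $\alpha$ of odd order.

Suppose now that $\lambda_\alpha=0$ whenever $\alpha$ is the indicator of a set of odd size. We
prove by induction on odd $k$ that $\lambda_\alpha=0$ for all $|\alpha|=k$. The case $k=1$ is
part of the supposition, so let $k\ge3$.

\emph{Step 2: only the support matters.} Let $|\alpha|=k-3$ and $i\ne j$. Applying $D^\alpha$
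to (V2) gives
\[
\sum_b(y_{ib}-y_{jb})D^{\alpha+e_i+e_j}m_b+\alpha_iD^{\alpha+e_j}m_1-\alpha_jD^{\alpha+e_i}m_1=0 .
\]
Pair this with $\gamma$. The last two terms have order $k-2$ and vanish by induction. In the
first, multiplication by $y_{ib}-y_{jb}$ becomes $\partial_{ib}-\partial_{jb}$,
and~\eqref{eq:trace} yields
\[
\lambda_{\alpha+2e_i+e_j}=\lambda_{\alpha+e_i+2e_j}.
\]
So, at order $k$, moving one unit from an entry that is at least two to another positive entry
does not change $\lambda$. Such moves connect any two multi-indices of order $k$ with the same
support $S$. Call their common value $\lambda(S)$, for $1\le|S|\le\min\{k,n\}$.

\emph{Step 3: descent on the support.} If $|S|=k$, the multi-index is the indicator of $S$, and
$\lambda(S)=0$ by supposition. If $|S|<k$, choose $\alpha$ of order $k-1$ with support $S$,
apply $D^\alpha$ to (V3), and pair with $\gamma$:
\[
|S|\,\lambda(S)+\sum_{j\notin S}\lambda(S\cup\{j\})=0 .
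\]
Downward induction on $|S|$ gives $\lambda(S)=0$ for all $S$. When $n<k$ it starts from
$S=[n]$, where the sum is empty. This completes the induction on $k$. There are $2^{n-1}$ sets
of odd size, so $\dim\V\le2^{n-1}$.

\emph{Step 4: the votes fill the space.} Voting rules span $\mathcal S$. Indeed
$\nu_0(S)=|S|/n$ is one, and for any $\nu'\in\mathcal S$ and small $\delta>0$ the function
$\nu_0+\delta\nu'$ is a positive multiple of one. Let $\V_0\subseteq\V$ be the span of the
continuous maps $m_\nu$. By Lemma~\ref{lem:vote}(iii), $\ev(m_\nu)=\nu$, so
$\ev(\V_0)=\mathcal S$. Comparing dimensions gives $\V_0=\V$ and the injectivity of $\ev$.
\end{proof}

\subsection{From weak to pointwise convergence}

\begin{lemma}
\label{lem:point}
Let $(m^k,p^k)$ be Borel pairs that satisfy~\eqref{eq:sub} for every client and are bounded on
compact sets, uniformly in $k$. If they converge in $\mathcal D'$ to a continuous pair $(m,p)$,
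then they converge to it at every profile.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Fix a non-negative test function $\chi$
of $y_{-1}$, and let a bar denote integration against $\chi$; for $n=1$ nothing is integrated.
The functions $\bar W^k(x):=\inner{\bar m^k(x)}x-\frac12\bar p^k(x)$ are convex on $\R^d$ with
subgradients $\bar m^k(x)$. They are bounded and Lipschitz on compact sets, uniformly in $k$,
and they converge in $\mathcal D'$ to the continuous function
$\bar W(x):=\inner{\bar m(x)}x-\frac12\bar p(x)$. By the Arzel\`a--Ascoli theorem the
convergence is locally uniform.

Passing to the limit in $\nabla\bar W^k=\bar m^k$ gives $\nabla\bar W=\bar m$ as distributions.
Since $\bar m$ is continuous, $\bar W$ is $C^1$. For fixed $x$, every limit point of the bounded
sequence $\bar m^k(x)$ is a subgradient of $\bar W$ at $x$, and so equals $\bar m(x)$. Hence
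$\bar m^k(x)\to\bar m(x)$, and then $\bar p^k(x)\to\bar p(x)$.

Every test function is a difference of two non-negative ones. So for every fixed $x$ the
sections $(m^k,p^k)(x,\cdot)$ converge in $\mathcal D'$ to $(m,p)(x,\cdot)$. They satisfy the
hypotheses for the remaining $n-1$ clients.
\end{proof}

\subsection{Limits of truthful mechanisms}

\begin{lemma}
\label{lem:limit}
Let $(m^k,p^k)$ be the moments of truthful mechanisms with
$p^k(y)^{1/2}\le K+2\sum_i\norm{y_i}$ for a constant $K$. Suppose they converge in $\mathcal D'$
to functions $(m,p)$, and that $m$ commutes with every isometry almost everywhere. Then there are
a voting rule $\nu$ and $c\ge0$ such that $(m^k,p^k)\to(m_\nu,p_\nu+c)$ at every profile.
\end{lemma}

\begin{proof}
Since $\norm{m^k}^2\le p^k$, the limit has polynomial growth. It also inherits the linear
identities~\eqref{eq:env}, so $m\in\V$. By Lemma~\ref{lem:dim}, $m=\sum_lc_lm_{\nu_l}$ almost
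everywhere, for finitely many voting rules $\nu_l$ and reals $c_l$. The second identity
in~\eqref{eq:env} determines $\nabla p$ linearly from $m$, so $p-\sum_lc_lp_{\nu_l}$ is almost
everywhere constant. We may therefore take $m$ and $p$ continuous. Then $m$ commutes with
isometries everywhere, and Lemma~\ref{lem:point} gives convergence at every profile. In
particular $(m,p)$ satisfies~\eqref{eq:sub} everywhere, and $p\ge0$.

Put $\nu:=\ev(m)\in\mathcal S$. Equivariance gives $m(0)=0$ and $m(y^{[n]})=\ee$, so
$\nu(\emptyset)=0$ and $\nu([n])=1$. For $i\notin S$ the profiles $y^S$ and $y^{S\cup\{i\}}$
differ only in the report of client $i$, by $\ee$. Adding the two instances of~\eqref{eq:sub}
gives $\nu(S\cup\{i\})\ge\nu(S)$. So $\nu$ is a voting rule, and $m=m_\nu$ by the injectivity of
$\ev$. By~\eqref{eq:env} again $p=p_\nu+c$ for a constant $c$, and $c=p(0)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

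\begin{proof}
By~\eqref{eq:growth} with $y'=0$ and $\theta=0$, Lemma~\ref{lem:limit} applies to the constant
sequence formed by the moments of $X$. It gives $m=m_\nu$ and $p=p_\nu+c$ everywhere, which is
the stated formula. Uniqueness follows from $\nu=\ev(m)$ and $c=p(0)$. Conversely, adding
independent $\N(0,cI_d/d)$ noise to $X_\nu$ realises the pair $(\nu,c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}

\begin{proof}
By Lemma~\ref{lem:vote}, $\Rlab(X_\nu)=\E p_\nu(z)=\E[\med_\nu(Zg)^2]$. This is affine in $\nu$,
so its minimum over the polytope of voting rules is attained. It remains to take a truthful $X$
with $R:=\Rlab(X)<\infty$ and find $\nu$ with $\E p_\nu(z)\le R$.

\emph{Step 1: a bound uniform in the centre.} For each $\theta$ the risk is at most $R$, so some
profile $y'$ has $\E\norm{X(y')-\theta}^2\le R$. By~\eqref{eq:growth}, for all $\theta$, $O$ and
$y$,
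\begin{equation}
\label{eq:unif}
\norm{X(\theta+Oy)-\theta}_{L^2}\le\sqrt R+2\sum_i\norm{y_i}.
\end{equation}

\emph{Step 2: averaging.} Draw $\Theta$ uniformly from the centred ball $\mathbb B_k$ of radius
$k$, and independently $O$ from Haar measure on $O(d)$. Put
$X^k(y):=O^{-1}(X(\Theta+Oy)-\Theta)$. This is a mixture of truthful mechanisms, so it is
truthful. Its moments satisfy the growth bound~\eqref{eq:unif} and $\E p^k(z)\le R$. By
invariance of Haar measure, $m^k$ commutes with $O(d)$. For $v\in\R^d$, the vector $m^k(y+v)-v$
is the same average as $m^k(y)$, with $\mathbb B_k$ replaced by $\mathbb B_k+Ov$. The integrand
is bounded by~\eqref{eq:unif}, and the symmetric difference of the two balls has relative volume
tending to zero. So $m^k(y+v)-v-m^k(y)\to0$, locally uniformly in $y$.

\emph{Step 3: the limit.} The pairs $(m^k,p^k)$ are bounded in $L^2(\gamma)$, so a subsequence
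converges weakly there, and hence in $\mathcal D'$. By Step~2 the limit of $m^k$ commutes with
every isometry almost everywhere. Lemma~\ref{lem:limit} gives $p^k\to p_\nu+c$ at every profile
along the subsequence. By Fatou's lemma, $\E p_\nu(z)+c\le R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:median}}

\begin{proof}
\emph{Upper bound.} Take $x=\theta$ in Proposition~\ref{prop:pivot}. The median commutes with
shifts and ignores the order of its arguments, and $O^\top g$ has the law of $g$. So the risk of
\PIVOT{} is $\E[\med(Zg)^2]$ for all $\theta$, $O$ and $\sigma$.

\emph{Lower bound.} Let $z'$ be $z$ permuted uniformly at random, with matrix $Z'$. The labelled
risk of a truthful $X$ on $z'$ is at most $\Risk(X)$. By Theorem~\ref{thm:reduce},
$\Risk(X)\ge\E[\med_\nu(Z'g)^2]$ for some voting rule $\nu$. Condition on $g$. The variables
$\inner g{z_i}$ are then independent and symmetric. Let $N_t$ count those above $t$, and let
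$\bar\nu_k$ be the average of $\nu$ over the sets of size $k$. By Lemma~\ref{lem:vote}(i),
$\med_\nu(Z'g)$ is symmetric and
\[
\E\big[\med_\nu(Z'g)^2\bigm|g\big]=\int_0^\infty4t\sum_{k=0}^n\PP(N_t=k\mid g)\,\bar\nu_k\,dt .
\]
For $t>0$ the probabilities $q_i:=\PP(\inner g{z_i}>t\mid g)$ are at most $\frac12$, so the odds
$r_i:=q_i/(1-q_i)$ are at most one. With $S_k$ the first $k$ clients in a uniformly random order,
\[
\PP(N_t=k\mid g)=\binom nk\prod_i(1-q_i)\cdot\E_{S_k}\prod_{i\in S_k}r_i .
\]
The last factor does not increase with $k$. Hence $\PP(N_t=k\mid g)\ge\PP(N_t=n-k\mid g)$ for
$k\le n/2$. Since $\bar\nu_k\ge0$ and $\bar\nu_k+\bar\nu_{n-k}=1$, the sum under the integral is
smallest when $\bar\nu_k=0$ for all $k<n/2$. This is the majority rule, for every $t$ and $g$.

\emph{Gaussian crowd.} Given $g$, the vector $Zg$ has the law of $\norm g\,\xi/\sqrt d$, with
$\xi$ as in~\eqref{eq:intro}. By homogeneity,
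\begin{equation}
\label{eq:gauss}
\E\big[\med_\nu(Zg)^2\big]=\E\big[\med_\nu(\xi)^2\big]\qquad\text{for every voting rule }\nu .
\end{equation}
The choice $\nu=\maj$ gives~\eqref{eq:intro}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:large}}

We need a standard calculation for weighted medians. For positive $\omega_1,\dots,\omega_n$ let
$\nu_\omega(S)$ be $1$, $\frac12$ or $0$ according as $\sum_{i\in S}\omega_i$ is above, at or
below half of the total. Put
\[
\tau_\omega^2:=\frac\pi2\cdot\frac{\sum_i\omega_i^2}{(\sum_i\omega_i/\zeta_i)^2},\qquad
M_\omega:=\med_{\nu_\omega}(\xi).
\]

\begin{lemma}[Weighted medians]
\label{lem:clt}
Consider any sequence of instances with $n\to\infty$ and all $\omega_i,\zeta_i\in[1/B,B]$. Then
(i) $\PP(M_\omega>t_n)\to1-\Phi(x)$ whenever $t_n/\tau_\omega\to x>0$;
(ii) $\PP(M_\omega>t)\le e^{-c_Bnt^2}$ for all $t>0$, with $c_B>0$ depending only on $B$;
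(iii) $\E M_\omega^2/\tau_\omega^2\to1$.
\end{lemma}

\begin{proof}
Let $V_t:=\sum_i\omega_i\operatorname{sign}(\xi_i-t)$. By Lemma~\ref{lem:vote}(i),
$\PP(M_\omega>t)$ lies between $\PP(V_t>0)$ and $\PP(V_t\ge0)$. Also
$\E V_t=-\sum_i\omega_i(2\Phi(t/\zeta_i)-1)$.

(i) Here $t_n$ is of order $n^{-1/2}$. So $V_{t_n}$ has mean $-(x+o(1))\norm\omega$ and variance
$(1+o(1))\norm\omega^2$. Its summands are bounded, and Lindeberg's theorem applies.

(ii) For $t\le3B^2$, $-\E V_t$ is at least a positive constant times $nt$, and Hoeffding's
inequality gives the claim. For $t>3B^2$, the event $V_t\ge0$ requires at least $n/(2B^2)$ of the
$\xi_i$ to exceed $t$. A union bound over subsets gives probability at most
$2^ne^{-nt^2/(4B^4)}\le e^{-nt^2/(8B^4)}$.

(iii) By symmetry, $\E M_\omega^2/\tau_\omega^2=\int_0^\infty4x\,\PP(M_\omega>x\tau_\omega)\,dx$.
By (i), (ii) and dominated convergence this tends to $\int_0^\infty4x(1-\Phi(x))\,dx=1$.
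\end{proof}

\begin{proof}[Proof of the corollary]
By Theorems~\ref{thm:reduce} and~\ref{thm:median} and by~\eqref{eq:gauss}, neither minimum
depends on $d$. Uniformity in the energies holds because the sequence in Lemma~\ref{lem:clt} is
arbitrary. The choice $\omega_i=1$ has $\tau_\omega^2=\frac\pi2\Upsilon$, which proves the first
claim. The choice $\omega_i=1/\zeta_i$ has $\tau_\omega^2=\frac\pi2\Psi_0$, which proves the upper
bound in the second.

For the lower bound fix $t>0$, and let $Q_t$ be the law of the set $\{i:\xi_i>t\}$. Then
$\PP(\med_\nu(\xi)>t)=\sum_SQ_t(S)\nu(S)$. Since $\nu(S)+\nu(S^c)=1$, this is smallest when $\nu$
equals one on the less likely member of each complementary pair. With
$\ell_i:=\log\frac{\Phi(t/\zeta_i)}{1-\Phi(t/\zeta_i)}$,
\[
\log\frac{Q_t(S^c)}{Q_t(S)}=\sum_{i\in S}\ell_i-\sum_{i\notin S}\ell_i ,
\]
so $\nu_\ell$ is a minimiser. Take $t=x\sqrt{\pi\Psi_0/2}$ with $x>0$ fixed. Then
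$\ell_i=(1+o(1))\,4\varphi(0)t/\zeta_i$, uniformly in $i$. After rescaling, $\nu_\ell=\nu_\omega$
with $\omega_i=(1+o(1))/\zeta_i$, and $t/\tau_\omega\to x$. Lemma~\ref{lem:clt}(i), with $2B$ in
place of $B$, gives $\min_\nu\PP(\med_\nu(\xi)>t)\to1-\Phi(x)$. Integrating against $4x\,dx$ and
using Fatou's lemma, $\min_\nu\E[\med_\nu(\xi)^2]\ge(\frac\pi2-o(1))\Psi_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pay}(i)}

Step~1 defines the pull of a client as a function of its scale. Step~2 shows that an accurate
mechanism needs a large average ratio of pull to scale. Step~3 shows that truthfulness prevents
the pull from being concentrated on the small scales.

\begin{proof}
Assume $R:=\Risk(X)<\infty$ and put $h:=\E\zeta^{-1}$. Write $z_i=\zeta_i\eta_i$, with
$\eta_i\sim\N(0,I_d/d)$ independent of the scales. Draw $\theta\sim\N(0,\rho^2I_d/d)$
independently. The error $\Delta:=X-\theta$ has $\E\norm\Delta^2\le R$.

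\emph{Step 1: pulls.} Let
$\Delta_i(\theta,z_i):=\E[\Delta\mid\theta,z_i]-\E[\Delta\mid\theta]$, defined at every point by
integrating out the other variables. These are the projections of $\Delta$ onto mutually
orthogonal subspaces of $L^2$, so $\sum_i\E\norm{\Delta_i}^2\le R$. Put
$a_i(r):=\E\inner{\Delta_i(\theta,r\eta_i)}{\eta_i}$. By Cauchy--Schwarz and
$\E\norm{\eta_i}^2=1$, this is finite for $P$-almost every $r$, and
$\E a_i(\zeta)^2\le\E\norm{\Delta_i}^2$. Hence
\begin{equation}
\label{eq:pull1}
\sum_i\E a_i(\zeta)\le\sqrt{nR}.
\end{equation}

\emph{Step 2: the score identity.} Given the reports and the scales, $\theta$ is Gaussian with
mean $(\sum_iy_i/\zeta_i^2)/(\rho^{-2}+\sum_i\zeta_i^{-2})$. So the square-integrable vector
$L:=\sum_iz_i/\zeta_i^2-\theta/\rho^2$ has conditional mean zero, and $\E\inner XL=0$. Also
$\E\inner\theta L=-1$, whence $\E\inner\Delta L=1$. Conditioning on $(\theta,\zeta_i,\eta_i)$, and
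using that $\eta_i/\zeta_i$ is centred and independent of $\theta$, gives
$\E\inner\Delta{z_i/\zeta_i^2}=\E[a_i(\zeta)/\zeta]$. Therefore
\begin{equation}
\label{eq:pull2}
\sum_i\E\frac{a_i(\zeta)}\zeta=1+\frac{\E\inner\Delta\theta}{\rho^2}\ge1-\frac{\sqrt R}\rho .
\end{equation}

\emph{Step 3: monotonicity.} Add~\eqref{eq:bic} to the same inequality with $x$ and $x'$
exchanged. The payments and the second moments cancel, leaving
$\inner{\Delta_i(\theta,x-\theta)-\Delta_i(\theta,x'-\theta)}{x-x'}\ge-\epsilon$. Take
$x=\theta+r\eta_i$ and $x'=\theta+r'\eta_i$, and average over $\theta$ and $\eta_i$. This gives
$(a_i(r)-a_i(r'))(r-r')\ge-\epsilon$. For independent $\zeta,\zeta'\sim P$ it follows that
\begin{equation}
\label{eq:pull3}
\E\frac{a_i(\zeta)}\zeta-h\,\E a_i(\zeta)
=-\frac12\,\E\frac{(a_i(\zeta)-a_i(\zeta'))(\zeta-\zeta')}{\zeta\zeta'}\le\frac{\epsilon h^2}2 .
\end{equation}

Combining~\eqref{eq:pull1}--\eqref{eq:pull3} and letting $\rho\to\infty$ gives
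$1\le h\sqrt{nR}+n\epsilon h^2/2$. Since $nh^2=1/\Upsilon_P$, this is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pay}(ii)}

\begin{proof}
\emph{Step 1: incentives.} By Proposition~\ref{prop:pivot} the output $\sum_i\bar w_iy_i$ equals
$m_{\maj}(y)$. A client with optimum $x$ bears the total cost
$\norm{m_{\maj}(y)-x}^2+p_{\maj}(y)-\norm{m_{\maj}(y)}^2=C_{\maj}(y;x)$. By
Lemma~\ref{lem:vote}(ii), the honest report minimises it whatever the others report.

\emph{Step 2: high dimension.} The risk is $\E[\bar w^\top H\bar w]$ with $H:=ZZ^\top$, for every
$\theta$. Here $\bar w_i$ is the probability that client $i$ holds the median of an $\N(0,H)$
vector, after the random deletion if $n$ is even. This is a bounded function of $H$, continuous
where $H$ is positive definite. As $d\to\infty$,
$H\to\operatorname{diag}(\zeta_1^2,\dots,\zeta_n^2)$ in $L^2$. So the risk tends to
$\E\sum_iu_i^2\zeta_i^2$, where $u_i$ is the probability, given the scales, that client $i$ holds
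the median of $\xi$.

\emph{Step 3: the pulls are nearly equal.} Fix the scales in $[1/B,B]$, and first let $n=2l+1$.
For $i\ne j$ let $A_k(t)$ be the probability that exactly $k$ of the other $n-2$ variables lie
below $t$. Then
\[
\zeta_iu_i=\int\varphi(t/\zeta_i)\Big(\Phi(t/\zeta_j)A_{l-1}(t)+\big(1-\Phi(t/\zeta_j)\big)A_l(t)\Big)\,dt .
\]
The range $|t|>n^{-1/4}$ contributes at most $B\,\PP(|\med(\xi)|>n^{-1/4})\le2Be^{-c_B\sqrt n}$,
by Lemma~\ref{lem:clt}(ii). On the remaining range the integrand is
$(1+o(1))\varphi(0)(A_{l-1}(t)+A_l(t))/2$, and the same holds with $i$ and $j$ exchanged. Hence
$\zeta_iu_i=(1+o(1))\zeta_ju_j+o(1/n)$, uniformly in $i$, $j$ and the scales. Divide by $\zeta_j$,
sum over $j$, and use $\sum_ju_j=1$:
\[
\zeta_iu_i=\frac{1+o(1)}{\sum_j\zeta_j^{-1}} .
\]
For even $n$, averaging over the deleted client gives the same estimate. So
$\sum_iu_i^2\zeta_i^2=(1+o(1))\Upsilon$. Finally $\E\Upsilon/\Upsilon_P\to1$, by the law of large
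numbers and bounded convergence.
\end{proof}

\end{document}
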